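\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xl}{\overline{\mathbf{x}}}
\newcommand{\xp}{\mathbf{x}_\perp}
\newcommand{\xa}{\mathbf{x}_\parallel}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\so}{\mathbf{s}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Cb}{\mathcal{C}}
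\newcommand{\ns}[1]{\|#1\|_\sigma}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{A Small-Gain Proof of Convergence for Network Flows with
Spatio-Temporal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ren et al.\ showed that a distributed primal-dual flow keeps its exponential
convergence when the messages pass through a spatio-temporal compressor, either
directly or by way of an observer. In this paper we give a simpler proof, which
uses no Lyapunov function for the closed loop. The flow is read as a cycle of
three stable systems: a consensus flow, a gradient flow and a first-order
filter. One scalar comparison bounds their gains, and convergence follows by
multiplying the three bounds. The same argument serves both compression methods
and their Euler discretizations, with explicit parameters and rates. We also
show that the Lyapunov function of the compressor, in terms of which the
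original observer-based theorem is formulated, does not follow from the
definition of a spatio-temporal compressor: under that definition alone, the
flow can diverge for every choice of parameters.
\end{abstract}

\section{Introduction}

Sensor networks, power grids and learning clusters often have to minimize a sum
of functions, each known to a single agent, by exchanging messages along a
graph. Primal-dual flows \cite{Kia} do so exponentially fast by adding an
integral state to consensus and gradient descent. When bandwidth is scarce, the
messages must be compressed. Compressing the difference between a state and its
public estimate \cite{Choco} is the usual way to retain exact convergence, and
it also retains a linear rate \cite{LEAD,Yi}.

Ren, Wang, Yi, Wang, Yuan, Yang, Wu and Shi \cite{Ren}, extending \cite{RenCDC},
describe a compressor by the stability of a differential equation that it
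induces, and call it spatio-temporal (ST). Their main result is the exponential
convergence of the primal-dual flow with observer-based ST compression
\cite[Theorem~4]{Ren}, together with a companion result for direct compression
\cite[Theorem~3]{Ren}. The proof of the former combines three Lyapunov
functions and balances their cross terms using a free Young parameter and eight
auxiliary constants. A similar calculation is carried out for direct
compression, and again for each discretization. The monograph
\cite[Section~6.3]{WangShi} treats direct compression through the same
splitting of the primal and dual errors. We know of no shorter proof of these
results.

Our method comes from another line of work. Nedi\'c, Olshevsky and Shi
\cite{NOS} analyzed uncompressed gradient tracking by a cycle of gain estimates
in an exponentially weighted supremum norm, and we borrow both the norm and the
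strategy. The separation of an algorithm into an optimization part and a
consensus part appears in \cite{Han,VSL,CMN}. Our auxiliary variable $\zb$ is a
rescaled, unprojected form of one in \cite{Ren}. What we add is the observation
that the flows of \cite{Ren} form a single cycle
\[
\text{consensus input}\ \longrightarrow\ \text{disagreement}\
\longrightarrow\ \text{optimization error}\ \longrightarrow\
\text{consensus input},
\]
in which the graph and the compressor enter only the first arrow, while the
gain of the last arrow can be made as small as we please. The contributions are
as follows.
\begin{itemize}
\item Theorem~4 of \cite{Ren} is proved with no cross terms to balance. The
complete proof consists of Lemma~\ref{lem:scalar},
Proposition~\ref{prop:gain}a), Theorem~\ref{thm:oc} and Lemma~\ref{lem:loop},
each of which takes a few lines. No result of \cite{Ren} and no converse
Lyapunov theorem is invoked.
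\item Direct compression needs only a different first arrow, and the
discrete-time algorithms need only differences in place of derivatives.
\item The hypothesis on the compressor is clarified. In \cite{Ren} every ST
compressor is taken to come with a Lyapunov function, whose constants define
the parameters and the rate in Theorem~4. We prove the theorem for all
compressors with such a function, and for others as well. If one asks only for
the two defining properties of an ST compressor, the statement is false
(Proposition~\ref{prop:counter}).
\end{itemize}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:consensus}
estimates the first arrow, and Section~\ref{sec:pd} closes the cycle.
Section~\ref{sec:discrete} treats discrete time, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.
Theorems 1--4 are numbered like their counterparts in \cite{Ren}.

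\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\otimes$ for the Kronecker
product. For a locally bounded signal $a$, a rate $\sigma>0$ and a finite
horizon $T$, put
\[
\ns{a}:=\sup_{0\le t\le T}e^{\sigma t}\|a(t)\|<\infty .
\]
The relation $A\preceq B$ means that $A\le B+K$ for all $T$, where the
\emph{additive} constant $K$ may depend on the trajectory but not on $T$. Thus
$\ns{a}\preceq0$ says that $\|a(t)\|=\mathcal O(e^{-\sigma t})$. Since $\ns a$
is finite, subtraction gives
\begin{equation}\label{eq:absorb}
\ns a\preceq\theta\ns a+B,\quad \theta<1
\qquad\Longrightarrow\qquad \ns a\preceq B/(1-\theta).
\end{equation}
All maps are Borel measurable and all inputs are locally bounded. A solution is
a locally absolutely continuous function on $[0,\infty)$ that satisfies its
equation almost everywhere. Our estimates hold for every solution, so
uniqueness is not needed.

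\section{Problem Formulation}\label{sec:problem}

\subsection{Distributed Optimization}

Each of $n\ge2$ agents holds a function $f_i:\R^d\to\R$, and together they seek
the minimizer $s^\ast$ of $f:=\sum_i f_i$. The assumptions are those of
\cite{Ren}; in particular, the $f_i$ need not be convex.

\begin{assumption}\label{ass:f}
The sum $f$ is $\mu$-strongly convex, and every $\nabla f_i$ is
$L_f$-Lipschitz.\fin
\end{assumption}

\begin{assumption}\label{ass:graph}
The agents communicate over a connected undirected graph with positive edge
weights.\fin
\end{assumption}

Put $\mu_n:=\mu/n$ and $Q:=L_f/\mu_n\ge1$. Stack the local states into
$\xb\in\R^{nd}$ and the gradients $\nabla f_i(\xb_i)$ into $\Fb(\xb)$, and let
$\so:=\mathbf 1_n\otimes s^\ast$. Let $L$ be the graph Laplacian, with
eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and let the columns of
$S$ be orthonormal eigenvectors for $\lambda_2,\dots,\lambda_n$. Define
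\begin{gather*}
\Lb:=L\otimes I_d,\qquad \Sm:=S\otimes I_d,\qquad
\Jb:=\tfrac1n\mathbf 1_n\mathbf 1_n^T\otimes I_d,\\
\Lambda:=\mathrm{diag}(\lambda_2,\dots,\lambda_n)\otimes I_d,\qquad
\xp:=\Sm^T\xb .
\end{gather*}
Then $\Jb\Lb=0$, $\Sm^T\Lb=\Lambda\Sm^T$, $\|\xp\|=\|\xb-\Jb\xb\|$ and
$\|\Lb\xb\|\le\lambda_n\|\xp\|$.

\subsection{Spatio-Temporal Compressors}

A system is uniformly globally exponentially stable (UGES) if there are
$M\ge1$ and $\nu>0$ such that its solutions obey
$\|\eb(t)\|\le Me^{-\nu(t-t_0)}\|\eb(t_0)\|$ for all starting times $t_0\ge0$
and all $t\ge t_0$.

\begin{definition}[\cite{Ren}]\label{def:st}
A map $\Cm:\R^d\times\R_+\to\R^d$ with $\|\Cm(\eb,t)\|\le L_c\|\eb\|$ is an
\emph{ST compressor} if $\dot\eb=-k\Cm(\eb,t)$ is UGES for some $k>0$. It is a
\emph{strong ST (SST) compressor} if this holds for every $k>0$ and
$\Cm(\cdot,t)$ is $L_c$-Lipschitz for every $t$.\fin
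\end{definition}

As in \cite{Ren}, we normalize $k=1$. We write $\Cb$ and $\overline\Cb$ for
$\Cm$ applied to each of $n$ and $n-1$ blocks, respectively. A \emph{Lyapunov
function} for a map $\Phi(\eb,t)$ is a $C^1$ function $V(\eb,t)$ such that, for
some $c_1,\dots,c_4>0$,
\begin{equation}\label{eq:lyap}
\begin{gathered}
c_1\|\eb\|^2\le V\le c_2\|\eb\|^2,\qquad \|\nabla_{\eb}V\|\le c_4\|\eb\|,\\
\partial_tV-(\nabla_{\eb}V)^T\Phi\le-c_3\|\eb\|^2 .
\end{gathered}
\end{equation}
Such a function for $\Phi=\Cm$ is fixed in \cite[Eq.~(4)]{Ren}, with an appeal
to \cite[Theorem~4.14]{Khalil}. That theorem requires a uniformly bounded
Jacobian, which an ST compressor need not have. The next example shows that the
difference matters.

\begin{example}\label{ex:bad}
For $\eb=(\xi_1,\xi_2)\in\R^2$, let $\Cm(\eb,t):=\omega(\eb,t)\,\eb$, where
$\omega:=\min\{1,|t-\xi_1/\xi_2|\}$ if $\xi_2\ne0$, and $\omega:=1$ otherwise.
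Let $f_1(\eb):=-\xi_1$ and $f_i(\eb):=\frac12\|\eb\|^2$ for $i\ge2$, so that
Assumption~\ref{ass:f} holds.\fin
\end{example}

\begin{proposition}\label{prop:counter}
The map in Example~\ref{ex:bad} is an ST compressor. Nevertheless, for every
graph and all $\alpha,\beta,\eta>0$, the observer-based
Flow~\eqref{eq:pdoc} below has a solution with $\vb(0)=\xh(0)=0$ and
$\|\xb_1(t)\|\to\infty$. The same holds in discrete time for
\eqref{eq:doc}, with $\kappa_0=1$ and all $\kappa,\beta,\eta>0$.\fin
\end{proposition}

Accordingly, we count \eqref{eq:lyap} among the hypotheses of
\cite[Theorem~4]{Ren}. We use only the following consequence of it, an
exponential form of input-to-state stability \cite{Sontag}.

\begin{definition}\label{def:gain}
A map $\Phi$ \emph{has gain} $g>0$ if, for every input $\wb$, every solution of
$\dot\eb=-\Phi(\eb,t)+\wb$ satisfies $\ns\eb\preceq g\ns\wb$ for all
$\sigma\in(0,1/g]$.\fin
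\end{definition}

Our tool for estimating gains is a scalar comparison.

\begin{lemma}\label{lem:scalar}
Let $N\ge0$ be continuous. On the set where $N>0$, let it be locally absolutely
continuous with $\dot N\le-mN+\|\wb\|$ almost everywhere. Then
$\ns N\preceq\frac2m\ns\wb$ for $0<\sigma\le m/2$.\fin
\end{lemma}

\begin{proposition}\label{prop:gain}
A map $\Phi$ has gain $g$ in each of the following cases.
\begin{itemize}
\item[a).] It has a Lyapunov function \eqref{eq:lyap}, and
$g=2c_2c_4/(c_1c_3)$.
\item[b).] It is $\ell$-Lipschitz in $\eb$, the system $\dot\eb=-\Phi(\eb,t)$ is
UGES, and $g=4\tau e^{\ell\tau}$ with $\tau=\lceil\nu^{-1}\ln(4M)\rceil$.
\item[c).] It satisfies
$\|\Phi(\eb,t)/\rho-\eb\|\le\theta\|\eb\|+\Delta e^{-\nu t}$ with
$\rho,\nu>0$, $\Delta\ge0$, $\theta\in[0,1)$, and
$g=\max\{2/(\rho(1-\theta)),\,1/\nu\}$.
\end{itemize}
If $\Cm$ falls under one of these cases, then so does $\Cb$, with the same
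$g$.\fin
\end{proposition}

\begin{remark}
These are standard perturbation estimates (compare \cite[Chapter~9]{Khalil}),
and only a) is needed to recover \cite[Theorem~4]{Ren}. The other two make it
unnecessary to find a Lyapunov function. Case b) contains all SST compressors.
Case c) mixes relative and absolute errors, in the spirit of \cite{Liao}. It
contains the contraction compressors ($\Delta=0$) and the scaled flooring map
$\gamma_e^t\lfloor\eb/\gamma_e^t\rfloor$ of \cite{Ren} for every
$\gamma_e\in(0,1)$ ($\rho=1$, $\theta=0$, $\Delta=\sqrt d$,
$\nu=-\ln\gamma_e$).\fin
\end{remark}

\section{ST-Compressed Consensus Flows}\label{sec:consensus}

We add an arbitrary input $\ub$ to the consensus flows of \cite{Ren}. Such a
flow has \emph{consensus gain} $G$ if all its solutions satisfy
\begin{equation}\label{eq:arrow1}
\ns\xp\preceq G\ns\ub\qquad\text{for all }\sigma\in(0,1/G].
\end{equation}
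When $\ub=0$ the average is conserved, so \eqref{eq:arrow1} includes
exponential convergence to the average.

\subsection{Consensus with Direct Compression}

Here the agents transmit their compressed states:
\begin{equation}\label{eq:dc}
\dot\xb=-\Lb\,\Cb(\xb,t)+\ub .
\end{equation}
Following \cite{Ren}, we require that $\Cm$ nearly commute with $\Sm^T$:
\begin{equation}\label{eq:delta}
\|\overline\Cb(\Sm^T\xb,t)-\Sm^T\Cb(\xb,t)\|\le\delta\|\Sm^T\xb\|
\qquad\text{for all }\xb,\ t.
\end{equation}
If $\Cm$ is an SST compressor, then $\Lambda\overline\Cb$ is Lipschitz and each
of its blocks $\lambda_j\Cm$ induces a UGES system. Hence
$\Lambda\overline\Cb$ has a gain $\overline g$ by
Proposition~\ref{prop:gain}b).

\begin{theorem}\label{thm:dc}
Let Assumption~\ref{ass:graph} hold, and let $\Cm$ be an SST compressor
satisfying \eqref{eq:delta}. Flow~\eqref{eq:dc} has consensus gain $G$ in
either of the following cases.
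\begin{itemize}
\item[i).] $\delta<\overline c_3/(\overline c_4\lambda_n)$, where
$\overline c_1,\dots,\overline c_4$ are the constants of a Lyapunov function for
$\Lambda\overline\Cb$, and
$G=2\overline c_2\overline c_4/
\big(\overline c_1(\overline c_3-\overline c_4\lambda_n\delta)\big)$.
\item[ii).] $\delta<1/(\overline g\lambda_n)$, and
$G=\overline g/(1-\overline g\lambda_n\delta)$.\fin
\end{itemize}
\end{theorem}

Case i) is the condition on $\delta$ used in \cite[Theorems 1 and 3]{Ren}.
Case ii) is an alternative that mentions no Lyapunov function.

\subsection{Consensus with Observer-based Compression}

Now agent $j$ and its neighbors each keep an estimate of $\xb_j$. These copies
start from the same value and receive the same messages, so they coincide. With
$\xh_j$ denoting their common value, the flow is
\begin{equation}\label{eq:oc}
\dot\xb=-\alpha\Lb\xh+\ub,\qquad \dot\xh=\Cb(\xb-\xh,t).
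\end{equation}

\begin{theorem}\label{thm:oc}
Let Assumption~\ref{ass:graph} hold, and let $\Cb$ have gain $g$. If
$0<\alpha\le\lambda_2/(6g\lambda_n^2)$, then Flow~\eqref{eq:oc} has consensus
gain $G=4/(\alpha\lambda_2)$.\fin
\end{theorem}

\section{ST-Compressed Primal-Dual Flows}\label{sec:pd}

After rescaling the dual state, both primal-dual flows of \cite{Ren} take the
form
\begin{equation}\label{eq:form}
\dot\xb=-\qb+\ub,\qquad \dot\pb=b\,\qb,\qquad \ub=-\pb-\eta\Fb(\xb),
\end{equation}
with $b,\eta>0$, $\Jb\qb\equiv0$ and $\Jb\pb(0)=0$. All communication is
contained in $\qb$. This signal drops out of the equations for $\Jb\xb$ and for
$\pb+b\xb$, which are a perturbed gradient flow and a first-order filter. They
supply the two remaining arrows.

\begin{lemma}\label{lem:loop}
Let Assumption~\ref{ass:f} hold, and let a solution of \eqref{eq:form} satisfy
\eqref{eq:arrow1}. If $9QG(b+\eta L_f)<1$, then
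$\|\xb(t)-\so\|^2=\mathcal O(e^{-\gamma t})$ with
$\gamma=\min\{b,\eta\mu_n\}$.\fin
\end{lemma}

\subsection{Direct Compression}

The directly compressed flow, started from $\sum_i\vb_i(0)=0$, is
\begin{equation}\label{eq:pddc}
\dot\xb=-\Lb\,\Cb(\xb,t)-\beta\vb-\eta\Fb(\xb),\qquad
\dot\vb=\beta\Lb\,\Cb(\xb,t).
\end{equation}

\begin{theorem}\label{thm:pddc}
Let Assumptions \ref{ass:f} and \ref{ass:graph} hold, and let $\Cm$, $\delta$
and $G$ be as in Theorem~\ref{thm:dc}. For all $\beta,\eta>0$ with
$\beta^2+\eta L_f<1/(9QG)$, every solution of Flow~\eqref{eq:pddc} satisfies
$\|\xb_i(t)-s^\ast\|^2=\mathcal O(e^{-\gamma t})$ for all $i$, where
$\gamma=\min\{\beta^2,\eta\mu/n\}$.\fin
\end{theorem}

\subsection{Observer-based Compression}

The observer-based flow, again started from $\sum_i\vb_i(0)=0$, is
\begin{equation}\label{eq:pdoc}
\dot\xb=-\alpha\Lb\xh-\beta\vb-\eta\Fb(\xb),\quad
\dot\vb=\beta\Lb\xh,\quad \dot\xh=\Cb(\xb-\xh,t).
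\end{equation}

\begin{theorem}\label{thm:pdoc}
Let Assumptions \ref{ass:f} and \ref{ass:graph} hold. Let $\Cm$ be an ST
compressor with a Lyapunov function \eqref{eq:lyap}, and put
$g=2c_2c_4/(c_1c_3)$. More generally, let $\Cm$ be any map such that $\Cb$ has
gain $g$. For all $\alpha,\beta,\eta>0$ with
\[
\alpha\le\frac{\lambda_2}{6g\lambda_n^2},\qquad
\frac{\beta^2}{\alpha}+\eta L_f<\frac{\alpha\lambda_2}{36Q},
\]
every solution of Flow~\eqref{eq:pdoc} satisfies
$\|\xb_i(t)-s^\ast\|^2=\mathcal O(e^{-\gamma t})$ for all $i$, where
$\gamma=\min\{\beta^2/\alpha,\ \eta\mu/n\}$.\fin
\end{theorem}

\begin{remark}
Write $b=\beta^2$ for Flow~\eqref{eq:pddc} and $b=\beta^2/\alpha$ for
Flow~\eqref{eq:pdoc}. The rates in \cite{Ren} are minima of lists that contain
$b$ and $\eta\mu/(2n)$, so ours are at least as large wherever both analyses
apply. The sufficient conditions on the parameters differ, and we do not claim
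that ours contain those of \cite{Ren}. They do dispense with the restriction
$\eta\le b$ imposed there: $\beta$ and $\eta$ may be taken small independently
of each other.\fin
\end{remark}

\section{Discrete Implementations}\label{sec:discrete}

\subsection{ST Compressors in Discrete Time}

In this section $t$ ranges over $\mathbb N$, and the difference
$Da(t):=a(t+1)-a(t)$ replaces the derivative in the definitions of UGES, gain
and consensus gain. In Definition~\ref{def:st}, the system
$D\eb=-\kappa_0\Cm(\eb,t)$ must be UGES for some $\kappa_0>0$ (ST), or for all
$\kappa_0$ in an interval $(0,\kappa_0^\ast)$ (SST). The counterpart of
\eqref{eq:lyap}, which is the kind of estimate on which the discrete-time
proofs in \cite{Ren} rest, is
\begin{equation}\label{eq:dlyap}
\begin{gathered}
c_1\|\eb\|^2\le V(\eb,t)\le c_2\|\eb\|^2,\\
\begin{aligned}
V(\eb-\Phi(\eb,t)+\wb,t+1)&-V(\eb,t)\\
&\le-c_3\|\eb\|^2+c_4\|\eb\|\|\wb\|+c_5\|\wb\|^2
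\end{aligned}
\end{gathered}
\end{equation}
for all $\eb,\wb,t$, with $c_1,\dots,c_5>0$.

\begin{proposition}\label{prop:discrete}
In discrete time, Lemma~\ref{lem:scalar} holds for nonnegative sequences with
$DN\le-mN+\|\wb\|$ and $m\le1$. Proposition~\ref{prop:gain} holds with
\eqref{eq:dlyap} and some finite $g$ in case a), without change in case b), and
for $\rho\le1$ in case c).\fin
\end{proposition}

\subsection{Discretization of Compressed Primal-Dual Flows}

Algorithms 1 and 2 of \cite{Ren} are, respectively,
\begin{equation}\label{eq:ddc}
\begin{aligned}
D\xb&=-\kappa_0\Lb\,\Cb(\xb,t)-\kappa\big(\beta\vb+\eta\Fb(\xb)\big),\\
D\vb&=\kappa_0\beta\Lb\,\Cb(\xb,t),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:doc}
\begin{aligned}
D\xb&=-\kappa\big(\Lb\xh+\beta\vb+\eta\Fb(\xb)\big),\\
D\vb&=\kappa\beta\Lb\xh,\qquad D\xh=\kappa_0\Cb(\xb-\xh,t).
\end{aligned}
\end{equation}
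All parameters are positive, and we allow any initial state with
$\sum_i\vb_i(0)=0$.

\begin{theorem}\label{thm:discrete}
Let Assumptions \ref{ass:f} and \ref{ass:graph} hold, and consider either of
the following settings.
\begin{itemize}
\item[i).] Algorithm \eqref{eq:ddc}, where $\Cm$ is an SST compressor satisfying
\eqref{eq:delta} and $\kappa_0\lambda_n<\kappa_0^\ast$, so that
$\Phi=\kappa_0\Lambda\overline\Cb$ has a gain $\overline g$. The number
$\varepsilon:=\kappa_0\lambda_n\delta$ satisfies $\overline g\varepsilon<1$, or
$c_4\varepsilon+c_5\varepsilon^2<c_3$ for some $V$ as in \eqref{eq:dlyap}.
\item[ii).] Algorithm \eqref{eq:doc}, where $\kappa_0\Cb$ has gain $g$ and
$\kappa\le\min\{1/\lambda_n,\ \lambda_2/(6g\lambda_n^2)\}$.
\end{itemize}
Then there is $G\ge1$, independent of $\beta,\eta$ and equal to
$4/(\kappa\lambda_2)$ in setting ii), such that
$\kappa(\beta^2+\eta L_f)<1/(9QG)$ implies
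$\|\xb_i(t)-s^\ast\|^2=\mathcal O(e^{-\gamma t})$ for all $i$, where
$\gamma=\kappa\min\{\beta^2,\eta\mu/n\}$.\fin
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The compressed primal-dual flows of \cite{Ren} converge exponentially because
three gains, namely $G$, $3Q$ and $3(b+\eta L_f)$, have a product smaller than
one. The compressor affects only $G$, so any other average-preserving
communication scheme satisfying \eqref{eq:arrow1} is covered by the same lemma.
What is needed from a compressor is stability under inputs, and
Example~\ref{ex:bad} shows that stability without inputs cannot replace it. We
have not treated the stochastic extension in \cite{Ren}, nor tried to optimize
the constants.

\appendix

\section{Proofs of Lemma \ref{lem:scalar} and Proposition \ref{prop:gain}}
\label{app:gain}

\emph{Proof of Lemma~\ref{lem:scalar}.} On $[0,T]$, the function
$Y:=e^{\sigma t}N$ satisfies $\dot Y\le-\frac m2Y+\ns\wb$ almost everywhere that
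it is positive. It therefore decreases whenever it exceeds $\frac2m\ns\wb$, and
so $Y\le\max\{N(0),\frac2m\ns\wb\}$.\fin

\medskip
For the proposition, let $\dot\eb=-\Phi(\eb,t)+\wb$ and $0<\sigma\le1/g$.

\emph{Proof of a).} Along the solution,
\begin{equation}\label{eq:Vdot}
\dot V\le-c_3\|\eb\|^2+c_4\|\eb\|\|\wb\| .
\end{equation}
Hence $N:=\sqrt{V/c_1}\ge\|\eb\|$ satisfies
$\dot N\le-\frac{c_3}{2c_2}N+\frac{c_4}{2c_1}\|\wb\|$ where $N>0$. Integrating
the gradient bound in \eqref{eq:lyap} along a ray gives $c_1\le c_4/2$, so
$\sigma\le c_3/(4c_2)$. Lemma~\ref{lem:scalar} now yields
$\ns\eb\preceq g\ns\wb$.

\emph{Proof of b).} Fix $t\le T$, put $t_0:=\max\{t-\tau,0\}$, and let $\phi$ be
the unforced solution with $\phi(t_0)=\eb(t_0)$. Gr\"onwall's inequality gives
\[
\|\eb(t)-\phi(t)\|\le\tau e^{\ell\tau}\sup_{[t_0,t]}\|\wb\| .
\]
Moreover, $\|\phi(t)\|\le\frac14\|\eb(t-\tau)\|$ if $t\ge\tau$, and
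$\|\phi(t)\|\le M\|\eb(0)\|$ otherwise. Since $e^{\sigma\tau}\le2$, we obtain
$\ns\eb\le2M\|\eb(0)\|+\frac12\ns\eb+2\tau e^{\ell\tau}\ns\wb$, and
\eqref{eq:absorb} applies.

\emph{Proof of c).} Writing
$\dot\eb=-\rho\eb+\rho(\eb-\Phi/\rho)+\wb$ shows that
\[
\tfrac{d}{dt}\|\eb\|\le-\rho(1-\theta)\|\eb\|+\rho\Delta e^{-\nu t}+\|\wb\| .
\]
Apply Lemma~\ref{lem:scalar}. As $\sigma\le\nu$, the middle term contributes
only an additive constant.

Finally, each hypothesis passes from $\Cm$ to $\Cb$. In a), take
$\sum_iV(\eb_i,t)$. In b), the constants are unchanged. In c), replace $\Delta$
by $\sqrt n\,\Delta$.\fin

\section{Proof of Theorem \ref{thm:dc}}\label{app:dc}

Multiplying \eqref{eq:dc} by $\Sm^T$ and using \eqref{eq:delta}, we get
\[
\dot\xb_\perp=-\Lambda\overline\Cb(\xp,t)+\wb,\qquad
\|\wb\|\le\lambda_n\delta\|\xp\|+\|\ub\| .
\]
In case i), the Lyapunov function therefore satisfies
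\[
\dot V\le-(\overline c_3-\overline c_4\lambda_n\delta)\|\xp\|^2
+\overline c_4\|\xp\|\|\ub\| .
\]
This has the form \eqref{eq:Vdot}, and the lines that follow \eqref{eq:Vdot}
give the stated $G$. In case ii), we have
$\ns\xp\preceq\overline g\lambda_n\delta\ns\xp+\overline g\ns\ub$ for
$\sigma\le1/G\le1/\overline g$, and \eqref{eq:absorb} applies.\fin

\section{Proof of Theorem \ref{thm:oc}}\label{app:oc}

Let $\sigma\le\alpha\lambda_2/4$, which implies $\sigma\le1/g$. With
$\eb:=\xb-\xh$ and $\wb:=\ub+\alpha\Lb\eb$, Flow~\eqref{eq:oc} reads
\[
\dot\xb=-\alpha\Lb\xb+\wb,\qquad \dot\eb=-\Cb(\eb,t)+\dot\xb .
\]
The first equation gives
$\frac d{dt}\|\xp\|\le-\alpha\lambda_2\|\xp\|+\|\wb\|$. By
Lemma~\ref{lem:scalar},
\[
\ns\xp\preceq\frac{2}{\alpha\lambda_2}\ns\wb,\qquad
\ns{\dot\xb}\le\alpha\lambda_n\ns\xp+\ns\wb
\preceq\frac{3\lambda_n}{\lambda_2}\ns\wb .
\]
The second equation gives $\ns\eb\preceq g\ns{\dot\xb}$, so
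\[
\ns\wb\le\ns\ub+\alpha\lambda_n\ns\eb
\preceq\ns\ub+\frac{3\alpha g\lambda_n^2}{\lambda_2}\ns\wb
\le\ns\ub+\frac12\ns\wb .
\]
Thus $\ns\wb\preceq2\ns\ub$, and
$\ns\xp\preceq\frac{4}{\alpha\lambda_2}\ns\ub$.\fin

\section{Proofs of Lemma \ref{lem:loop} and Theorems \ref{thm:pddc} and
\ref{thm:pdoc}}\label{app:loop}

Let $\xl:=\xb-\so$ and $\sigma:=\gamma/2$. Since $\sigma\le b/2<1/G$, the first
arrow \eqref{eq:arrow1} is available.

\emph{Second arrow.} Write $\Jb\xb=\mathbf 1_n\otimes y$ and $\xa:=\Jb\xb-\so$.
As $\Jb\qb$ and $\Jb\pb$ vanish identically,
$\dot\xb_\parallel=-\eta\Jb\Fb(\xb)$. Assumption~\ref{ass:f} gives
$\|\Fb(\xb)-\Fb(\Jb\xb)\|\le L_f\|\xp\|$ and
\[
\xa^T\Jb\Fb(\Jb\xb)=(y-s^\ast)^T\nabla f(y)\ge\mu\|y-s^\ast\|^2
=\mu_n\|\xa\|^2 .
\]
Hence $\frac d{dt}\|\xa\|\le-\eta\mu_n\|\xa\|+\eta L_f\|\xp\|$, and
Lemma~\ref{lem:scalar} yields
\begin{equation}\label{eq:arrow2}
\ns\xl\le\ns\xa+\ns\xp\preceq(2Q+1)\ns\xp\le3Q\ns\xp .
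\end{equation}

\emph{Third arrow.} Put
\[
\zb:=\pb+\eta\Fb(\so)+b\,\xl,\qquad
\hb:=b\,\xl-\eta\big(\Fb(\xb)-\Fb(\so)\big).
\]
Then $\ub=\hb-\zb$ and $\dot\zb=b\,\ub=-b\,\zb+b\,\hb$. Lemma~\ref{lem:scalar}
with $N=\|\zb\|$ gives $\ns\zb\preceq2\ns\hb$, so
\begin{equation}\label{eq:arrow3}
\ns\ub\preceq3\ns\hb\le3(b+\eta L_f)\ns\xl .
\end{equation}

\emph{Closing the cycle.} Chaining \eqref{eq:arrow2}, \eqref{eq:arrow1} and
\eqref{eq:arrow3} gives
\[
\ns\xl\preceq9QG(b+\eta L_f)\ns\xl .
\]
By \eqref{eq:absorb}, $\ns\xl\preceq0$. This proves Lemma~\ref{lem:loop}.

\medskip
Flow~\eqref{eq:pddc} is \eqref{eq:form} with $\pb=\beta\vb$,
$\qb=\Lb\,\Cb(\xb,t)$ and $b=\beta^2$. Flow~\eqref{eq:pdoc} is \eqref{eq:form}
with $\pb=\beta\vb$, $\qb=\alpha\Lb\xh$ and $b=\beta^2/\alpha$. Their solutions
solve \eqref{eq:dc} and \eqref{eq:oc} with the continuous input $\ub$, so
Theorems \ref{thm:dc} and \ref{thm:oc} supply \eqref{eq:arrow1}.
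Lemma~\ref{lem:loop} then gives Theorems \ref{thm:pddc} and
\ref{thm:pdoc}.\fin

\section{Proofs of Proposition \ref{prop:discrete} and Theorem
\ref{thm:discrete}}

\emph{Proof of Proposition~\ref{prop:discrete}.} In Lemma~\ref{lem:scalar}, let
$Y:=e^{\sigma t}N$ and $B:=\max\{N(0),\frac2m\ns\wb\}$. If $t<T$ and
$Y(t)\le B$, then
\[
Y(t+1)\le e^\sigma\big((1-m)B+\tfrac m2B\big)\le e^{\sigma-m/2}B\le B,
\]
so the lemma follows by induction. The proofs of b) and c) carry over with $D$
in place of the derivative, using $(1+\ell)^\tau\le e^{\ell\tau}$ in b) and
$1-\rho\ge0$ in c). For a), Young's inequality turns \eqref{eq:dlyap} into
$V(t+1)\le(1-m)V(t)+c\|\wb(t)\|^2$ along solutions, with
$m=\min\{1,c_3/(2c_2)\}$ and $c=c_5+c_4^2/(2c_3)$. Hence
$D\sqrt V\le-\frac m2\sqrt V+\sqrt c\,\|\wb\|$, and the lemma gives the gain
$g=\frac4m\max\{1,\sqrt{c/c_1}\}$.\fin

\medskip
\emph{Proof of Theorem~\ref{thm:discrete}.} Both algorithms have the form
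\eqref{eq:form} with $D$ for the derivative, $\pb=\kappa\beta\vb$,
$b=\kappa\beta^2$, and $\eta':=\kappa\eta$ in place of $\eta$. The signal $\qb$
is $\kappa_0\Lb\,\Cb(\xb,t)$ in setting i) and $\kappa\Lb\xh$ in setting ii).

In setting i), $D\xp=-\Phi(\xp,t)+\wb$ with
$\|\wb\|\le\varepsilon\|\xp\|+\|\ub\|$. If $\overline g\varepsilon<1$, then
\eqref{eq:absorb} gives \eqref{eq:arrow1}, as in Appendix~\ref{app:dc}. Under
the other condition, \eqref{eq:dlyap} gives
\[
DV\le-(c_3-c_4\varepsilon-c_5\varepsilon^2)\|\xp\|^2
+(c_4+2c_5\varepsilon)\|\xp\|\|\ub\|+c_5\|\ub\|^2,
\]
and the argument just given for a) yields \eqref{eq:arrow1}. Enlarging $G$
preserves \eqref{eq:arrow1}, so we may take $G\ge1$. In setting ii), the bound
$\kappa\lambda_n\le1$ gives $\|I-\kappa\Lambda\|=1-\kappa\lambda_2$. Hence
Appendix~\ref{app:oc} applies with $\alpha=\kappa$ and $D$ for the derivative,
and $G=4/(\kappa\lambda_2)\ge1$.

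Since $G,Q\ge1$, the hypothesis implies $b<1$ and $\eta'L_f<1$. The function
$\psi:=\frac12\|\cdot\|^2-\eta'f/n$ therefore satisfies
\[
0\le\big(\nabla\psi(y)-\nabla\psi(y')\big)^T(y-y')
\le(1-\eta'\mu_n)\|y-y'\|^2\qquad\text{for all }y,y'.
\]
A gradient with this property is $(1-\eta'\mu_n)$-Lipschitz
\cite[Theorem~2.1.5]{Nesterov}; this is the usual contraction of a gradient
step. As $\nabla\psi(s^\ast)=s^\ast$, it follows that
\[
D\|\xa\|\le-\eta'\mu_n\|\xa\|+\eta'L_f\|\xp\| .
\]
Also $D\zb=-b\,\zb+b\,\hb$ gives $D\|\zb\|\le-b\|\zb\|+b\|\hb\|$. These are the
two inequalities to which Appendix~\ref{app:loop} applies
Lemma~\ref{lem:scalar}, and the rest of that proof is unchanged.\fin

\section{Proof of Proposition \ref{prop:counter}}

Clearly $\|\Cm(\eb,t)\|\le\|\eb\|$. A solution of $\dot\eb=-\omega\,\eb$ has the
form $\eb(t)=\eb(t_0)\exp(-\int_{t_0}^t\omega)$, so it stays on one ray. On a
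fixed ray, $\int_0^\infty(1-\omega)\,dt\le1$. Hence
$\|\eb(t)\|\le e^{1-(t-t_0)}\|\eb(t_0)\|$. In discrete time,
$\eb(t+1)=(1-\omega)\eb(t)$, and on a fixed ray $\omega<1$ for at most two
integers $t$. The norm therefore never increases, and it vanishes after three
steps. Thus $\Cm$ is an ST compressor in both senses.

Now take $\vb\equiv\xh\equiv0$, $\xb_i\equiv0$ for $i\ge2$, and
$\xb_1(t)=\eta\,(t,1)$. Then $\omega(\xb_1(t),t)=0$, so every message
$\Cm(\xb_i-\xh_i,t)$ is zero. Flow~\eqref{eq:pdoc} reduces to
$\dot\xb_i=-\eta\nabla f_i(\xb_i)$, which holds because
$\nabla f_1\equiv(-1,0)$ and $\nabla f_i(0)=0$ for $i\ge2$. For \eqref{eq:doc},
take $\xb_1(t)=\kappa\eta\,(t,1)$ instead.\fin

\end{document}
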